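# Hospital choice and waiting time when severity matters — exact conditions for a unique equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract:** Van de Klundert, Cominetti, Liu and Kong showed that random utility hospital choice and waiting time have a unique equilibrium, which solves a convex problem. Their queues treat all patients alike. We determine when uniqueness survives if severity affects the order of service or, separately, its duration.

We first consider preemptive triage by a random urgency score. Severity classes have distinct score distributions, with positive densities, common to all facilities. If these distributions have proportional hazards, the equilibrium again minimizes a strictly convex function. With three or more classes, no other distributions guarantee uniqueness for all populations and all increasing delay functions. With two classes, exactly the generalized odds-rate models do.

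We then consider first come first served M/G/1 queues with class dependent service times and smooth, unbounded disutilities of the mean wait. A power law for the marginal disutilities guarantees uniqueness. If the classes have distinct mean residual service times, this law is also necessary for uniqueness in all populations, already with four identical facilities.

## 1 Introduction

Patients who visit the same hospital do not face the same queue. Urgent cases are seen first, and complex cases occupy a doctor for longer. Both effects matter for hospital choice, because the case mix at a facility then affects its waiting times, which in turn affect the case mix.

Building on Lee and Cohen [2], van de Klundert et al. [1] model the feedback between choice and waiting. Utility is linear in a facility's waiting time, which is the same for all patients and depends on the total arrival rate. Their main theorem identifies the unique equilibrium as the minimizer of a strictly convex function. They ask for extensions to nonlinear utilities, uncertain waiting times and severity dependent service.

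Several known uniqueness results go further. Milchtaich [3], Konishi [4], and most recently Bhattacharya and Makiranta [5] allow heterogeneous nonlinear utilities, provided congestion depends on total flows. Dupont, Petit and Séguret [6] let users contribute differently to congestion, provided all users of a facility bear the same congestion cost. In traffic assignment, uniqueness is usually obtained from monotonicity of the costs after weighting the classes (see Daganzo [7], and [8] for a hierarchical variant of monotonicity). These sufficient conditions do not settle the case in which severity changes both the delay a patient causes and the cost that patient bears.

In this study, we give necessary and sufficient conditions for two such models. Theorem 1 extends the convex characterization of [1] to preemptive triage with proportional hazards scores. Theorem 2 finds all score distributions with positive densities that guarantee uniqueness. Theorem 3 treats M/G/1 queues with both nonlinear utilities and class dependent service. The last two theorems include cases with no common congestion measure, no common cost and no weighted monotonicity.

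Some ingredients come from elsewhere. Queues with continuous priorities go back to Kleinrock [9]. The function $\Psi_i$ below is the potential of weighted Aumann–Shapley pricing [10, 11], and Haviv [12] applied Aumann–Shapley prices to queues. Theorem 2 is similar in spirit to the characterization of weighted Shapley rules through existence of pure equilibria in atomic games [13]. Lemma 1 is a discrete choice form of complete accretivity [14]. Lemma 2 is a standard index argument, recently used by Harks [15] for atomic splittable games.

## 2 Models and Equilibrium Solutions

Let $I=\{1,\dots,n\}$ be the facilities, and let $0$ denote opting out. Each patient type $k$ in a finite set $K$ has an arrival rate $I^k>0$, a sensitivity $\alpha^k>0$, and a severity class $\ell(k)\in\{1,\dots,d\}$. Let $c_i^\ell$ be the waiting cost of class $\ell$ at facility $i$, with $c_0^\ell=0$. A patient of type $k$ chooses the alternative that maximizes
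$$U_i^k=\bar u_i^k-\alpha^k c_i^{\ell(k)}+\varepsilon_i^k ,$$
where the vector $\varepsilon^k$ has a density and mean zero. We call these data a *population*. In a multinomial logit (MNL) population, the $\varepsilon^k_i$ are independent centered standard Gumbel variables.

The function $\Phi^k(u)=\mathbb E\max_i(u_i+\varepsilon_i^k)$ is convex and $C^1$, and its partial derivatives are the choice probabilities $\pi_i^k$ [1, Theorem 1]. The demand of class $\ell$ for facility $i$ is
$$D_i^\ell(c)=\sum_{k:\,\ell(k)=\ell}I^k\pi_i^k(c).$$
The costs at facility $i$ depend on its flows $x_i=(x_i^1,\dots,x_i^d)$. An *equilibrium* is a flow that saturates no facility and satisfies
$$x=D(c(x)).\tag{1}$$

### 2.1 Triage

After choosing a facility, each patient receives an independent urgency score in $(0,\infty)$. For class $\ell$, the score has survival function $S_\ell$ and a density $q_\ell$ that is positive almost everywhere. The functions $S_1,\dots,S_d$ are pairwise distinct and do not depend on the facility.

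Higher scores preempt lower ones, and service times do not depend on class. A patient with score $t$ is therefore delayed only by a stream of rate
$$\sigma_{x_i}(t)=\sum_\ell x_i^\ell S_\ell(t).$$
We write this patient's expected wait as $\phi_i(\sigma_{x_i}(t))$. The *delay function* $\phi_i:[0,\bar x_i)\to[0,\infty)$ is continuous and strictly increasing, with saturation level $0<\bar x_i\le\infty$. Put $C_i(z)=\int_0^z\phi_i$ and $\theta_i(z)=C_i(z)/z$. We assume that $\theta_i(z)\to\infty$ as $z\to\bar x_i$.

For $\sum_\ell x_i^\ell<\bar x_i$, the waiting cost of a class is its expected wait:
$$c_i^\ell=W_i^\ell(x_i)=\int_0^\infty\phi_i(\sigma_{x_i}(t))\,q_\ell(t)\,dt.\tag{2}$$
Since $\sigma_{x_i}'=-\sum_\ell x_i^\ell q_\ell$, we have
$$\sum_\ell x_i^\ell W_i^\ell(x_i)=C_i\Big(\sum_\ell x_i^\ell\Big).\tag{3}$$
Thus $\theta_i$ is the average wait, as in [1], and triage redistributes it among the classes.

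A *triage system* consists of such facilities and a population. If opting out is unavailable, we require the non-saturation condition $\sum_kI^k<\sum_i\bar x_i$.

The waits (2) do not change if scores are relabelled by an increasing homeomorphism. We say that the scores follow an *odds-rate model* [16] with parameter $r\ge0$ if, after such a relabelling,
$$S_\ell(t)=(1+r\omega_\ell t)^{-1/r}\qquad(\ell=1,\dots,d)\tag{4}$$
for some $\omega_\ell>0$. For $r=0$ this means $S_\ell(t)=e^{-\omega_\ell t}$, the *proportional hazards* model. For $r=1$ it is the proportional odds model.

To state the first result, extend $\phi_i$ by $\phi_i(z)=\phi_i(0)+2z$ for $z<0$, extend $C_i$ accordingly, and put $C_i(z)=\infty$ for $z\ge\bar x_i$. For $x,w_i\in\mathbb R^d$, define
$$\Psi_i(x)=\int_0^\infty C_i\Big(\sum_\ell x^\ell e^{-\omega_\ell t}\Big)dt,\qquad H_i(w_i)=\sup_{x\in\mathbb R^d}\Big\{\sum_\ell\frac{x^\ell w_i^\ell}{\omega_\ell}-\Psi_i(x)\Big\}.$$

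**Theorem 1.** *If the scores have proportional hazards, every triage system has a unique equilibrium. Its waiting times are the unique minimizer of the strictly convex $C^1$ function $\Theta:\mathbb R^{nd}\to\mathbb R$ given by*
$$\Theta(w)=\sum_{i\in I}H_i(w_i)+\sum_{k\in K}\frac{I^k}{\alpha^k\omega_{\ell(k)}}\,\Phi^k\big(\bar u^k-\alpha^kw^{\ell(k)}\big),\tag{5}$$
*where $w_0^\ell=0$.*

All proofs are in Appendix A. For $d=1$ and $\omega_1=1$ we have $\Psi_i(x)=\int_0^x\theta_i$, so (5) is the objective in Theorems 2 and 3 of [1]. In that case, [1] needs only $\theta_i$, rather than $\phi_i$, to be increasing.

The next result shows exactly how far uniqueness extends.

**Theorem 2.** *Fix $d\ge2$ pairwise distinct score distributions with almost everywhere positive densities. Every triage system has an equilibrium. The equilibrium is unique in every triage system if and only if*

1. *$d=2$ and the scores follow an odds-rate model with some $r\ge0$, or*
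2. *$d\ge3$ and the scores have proportional hazards.*

*Otherwise, some system with four facilities, an opt-out alternative and an MNL population has at least two equilibria.*

With three or more classes, uniqueness is therefore guaranteed only when the convex problem (5) applies.

### 2.2 Class Dependent Service Times and Nonlinear Utility

Now suppose that patients are spread randomly and evenly over the doctors of a facility. Each doctor operates a first come first served M/G/1 queue. A patient of class $\ell$ brings $s^\ell>0$ units of work on average, and facility $i$ can process $\mu_i$ units per unit time. Put $\rho_i^\ell=s^\ell x_i^\ell/\mu_i$ and $\rho_i=\sum_\ell\rho_i^\ell$.

Let $\tau_i^\ell\in(0,\infty)$ be the mean residual service time of class $\ell$, that is, the second moment of its service time divided by twice the mean. For $\rho_i<1$, the Pollaczek–Khinchine formula for the expected wait can be written as
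$$w_i=\sum_\ell\rho_i^\ell\,(w_i+\tau_i^\ell).\tag{6}$$
The waiting cost is $c_i^\ell=f_i^\ell(w_i)$, where $f_i^\ell$ is $C^1$ on $[0,\infty)$, has a positive derivative, and is unbounded. If opting out is unavailable, we require $\sum_kI^ks^{\ell(k)}<\sum_i\mu_i$.

**Theorem 3.** *Every such system has an equilibrium.*

1. *The equilibrium is unique if there are $\gamma\ge0$, constants $\kappa_\ell>0$ and positive functions $g_i$ such that*
$$(f_i^\ell)'(w)=\kappa_\ell\,g_i(w)\,(w+\tau_i^\ell)^\gamma\qquad\text{for all } i,\ \ell \text{ and } w\ge0.\tag{7}$$
2. *Consider four identical facilities with the same disutilities $f^1,\dots,f^d$ and pairwise distinct $\tau^1,\dots,\tau^d$, together with an opt-out alternative. If no representation (7) exists, some MNL population has at least two equilibria.*

The case $\gamma=0$ amounts to a common congestion cost, as in [6].

REMARK. For positive vectors $a,b$, the matrix $ba^\top$ is positive semidefinite only if $b$ is proportional to $a$. Applied to the Jacobians in Appendix A, this shows that no fixed class weights make the costs monotone for all delay functions when $d=2$ and $r>0$. The same holds for (7) when $\gamma\ne1$ and the residual times differ between classes.

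**Example 1 – Queuing models.** For an M/M/1 queue with service rate $\mu$,
$$\phi(z)=\frac{\mu}{(\mu-z)^2}-\frac1\mu,\qquad\theta(z)=\frac{z}{\mu(\mu-z)}.$$
One may also let $\phi_i(z)$ be the expectation of a nonlinear function of the realized wait, common to all classes. Whenever the resulting $\phi_i$ meets our assumptions, Theorem 1 covers aversion to variable or very long waits.

**Example 2 – Score models.** Logistic scores with a common scale and class dependent means satisfy (4) with $r=1$. They guarantee uniqueness for two classes, but not for three.

In general, (4) implies that $q_1/q_2$ is a constant multiple of $(S_1/S_2)^{1+r}$. Normal scores with equal variances and different means violate this, since $q_1/q_2$ tends to $0$ or $\infty$ where $S_1/S_2\to1$. So does triage into finitely many levels with random tie breaking, if each class can receive each level, since $q_1/q_2$ then takes finitely many values.

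## 3 Case Study: Mild and Severe Patients

The Shanghai model of [1] has a mild class $M$, a severe class $S$, and M/M/1 queues. We describe what the theorems imply for extensions of that specification, without using new data.

Suppose first that all hospitals adopt the same preemptive triage. Under proportional hazards, a severe patient outranks a mild one with probability $\omega_M/(\omega_M+\omega_S)$. Any accuracy strictly between $1/2$ and $1$ can thus be represented. An intervention that changes reference utilities can then be evaluated by minimizing (5). Logistic scores also give a unique prediction.

Suppose instead that there is no triage, and that consultation times are exponential with different means for the two classes. Then $w_i+\tau_i^\ell$ is the expected time spent waiting and in consultation. Consider the disutility
$$f_i^\ell(w)=(w+\tau_i^\ell)^p,\qquad p>0.$$
By Theorem 3, uniqueness holds in all such systems **if and only if $p\ge1$**. The prospect theory exponent $p=0.88$ [17] is on the other side of this threshold. This confirms a possibility raised in [1]: nonlinear utilities can produce multiple equilibria. It does not show that the calibrated Shanghai instance has more than one.

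## 4 Discussion and Conclusion

Severity can enter the queue without loss of uniqueness, but a guarantee for all systems requires specific functional forms. These are a power law for marginal disutilities in the service time model, and odds-rate or proportional hazards scores in the triage model.

The converse statements range over all populations, including very sensitive types. Theorem 2 also ranges over all delay functions. For a fixed queue such as M/M/1, or for bounded sensitivities, uniqueness may hold more widely.

We have not treated non-preemptive triage, facility specific score distributions, or triage combined with class dependent service times. Unlike [5], we also exclude direct spillovers between facilities. These are natural directions for further research.

## Appendix A: Proofs

Write $[z]^\gamma=\operatorname{sgn}(z)|z|^\gamma$ for $\gamma>0$. We begin with three lemmas.

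**Lemma 1.** *Let $x=D(c)$, $\tilde x=D(\tilde c)$, $\xi=\tilde x-x$ and $\Delta=\tilde c-c$. Let $\psi_1,\dots,\psi_d$ be strictly increasing with $\psi_\ell(0)=0$. If*
$$\sum_\ell\xi_i^\ell\,\psi_\ell(\Delta_i^\ell)\ge0\qquad\text{for all }i\in I,\tag{8}$$
*then $x=\tilde x$.*

*Proof.* Use the same random terms under both costs. Let $y_{ij}^\ell$ be the flow of class $\ell$ patients who choose $i$ under $c$ and $j\ne i$ under $\tilde c$. Ties have probability zero, so adding the two strict preference inequalities shows that
$$y_{ij}^\ell>0\ \Longrightarrow\ \Delta_j^\ell<\Delta_i^\ell.\tag{9}$$
Since $\Delta_0^\ell=0$, the left sides of (8) sum to $\sum_{\ell,i,j}y_{ij}^\ell\big(\psi_\ell(\Delta_j^\ell)-\psi_\ell(\Delta_i^\ell)\big)$. This is negative unless all $y_{ij}^\ell$ vanish. ∎

Let $e_i^\ell$ be the unit vectors of $\mathbb R^{nd}$, and put $e_0^\ell=0$. An *exchange matrix* is a matrix whose columns have the form $e_i^\ell-e_j^\ell$ with $i\neq j$.

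Suppose that $c$ is $C^1$ on an open set $X\subseteq\mathbb R^{nd}$ containing $0$. Call a population *proper* if the set of $(\lambda,x)\in[0,1]\times X$ with $x=\lambda D(c(x))$ is compact.

**Lemma 2.** *(a) For a proper population, (1) has a solution.*

*(b) Suppose that opting out is available and every MNL population is proper. Let $J$ be the Jacobian of $c$ at a point $x^*\in X$ with positive coordinates. If $\det(E^\top JE)<0$ for some exchange matrix $E$, then (1) has at least two solutions for some MNL population.*

*Proof.* By homotopy to $\lambda=0$, the map $x\mapsto x-D(c(x))$ has Brouwer degree $1$. This proves (a).

For (b), fix $\beta$ so large that
$$\det(\mathrm{Id}+\beta EE^\top J)=\det(\mathrm{Id}+\beta E^\top JE)<0.$$
By choosing its reference utilities, we can give an MNL type any positive choice probabilities $\pi$ at the costs $c(x^*)$. If this type $k$ has class $\ell$, its contribution to the Jacobian of $-D$ is
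$$I^k\alpha^k\sum_{0\le i<j\le n}\pi_i\pi_j\,(e_i^\ell-e_j^\ell)(e_i^\ell-e_j^\ell)^\top.$$

For each column $e_i^\ell-e_j^\ell$ of $E$, create a type of class $\ell$ with rate $\epsilon$, sensitivity $4\beta/\epsilon$, and $\pi_i,\pi_j$ within $\epsilon$ of $1/2$. For each class, add one type with sensitivity $\epsilon$ and opt-out flow $1$ that brings the class flows up to $x^*$.

Then $x^*$ solves (1), and the Jacobian of $-D$ at $c(x^*)$ tends to $\beta EE^\top$ as $\epsilon\to0$. For small $\epsilon$, the solution $x^*$ therefore has index $-1$. Since the degree is $1$, there is another solution. ∎

We apply Lemma 2 with four facilities, two classes labelled $1,2$, and
$$E=\big(e_1^1-e_2^1,\ \ e_2^2-e_3^2,\ \ e_3^1-e_4^1,\ \ e_4^2-e_1^2\big).$$
Suppose that the Jacobian of facility $i$, restricted to these classes, is $b_ia_i^\top$. Then $E^\top JE=B^\top A$, where the $4\times4$ matrix $A$ is obtained from $E$ by replacing $e_i^\ell$ with $a_i^\ell$ times the $i$-th unit vector, and $B$ is obtained likewise from $b$. Hence
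$$\det(E^\top JE)=\big(a_1^1a_2^2a_3^1a_4^2-a_1^2a_2^1a_3^2a_4^1\big)\big(b_1^1b_2^2b_3^1b_4^2-b_1^2b_2^1b_3^2b_4^1\big).\tag{10}$$
For positive vectors, put $u_i=\log(a_i^1/a_i^2)$ and $v_i=\log(b_i^1/b_i^2)$. Then (10) is nonnegative exactly when
$$(u_1-u_2+u_3-u_4)(v_1-v_2+v_3-v_4)\ge0.\tag{11}$$

**Lemma 3.** *Let $u$ be continuous and nonconstant on $(0,\infty)$, and let $v$ be a real function on a dense subset $T$. Suppose that (11) holds with $u_i=u(t_i)$ and $v_i=v(t_i)$ for all $t_1,\dots,t_4\in T$. Then $v-\gamma u$ is constant on $T$ for some $\gamma\ge0$.*

*Proof.* For a pair $P=(t,t')$ in $T$, write $u_P=u(t)-u(t')$, and similarly $v_P$. By (11), $u_P>u_Q$ implies $v_P\ge v_Q$. In particular, $u_P>0$ implies $v_P\ge0$.

Let $u_P,u_Q>0$, and take positive integers $N,N'$ with $u_P/N>u_Q/N'$. By continuity and density, we can insert points of $T$ that split $P$ into $N$ consecutive pairs with $u$-increments arbitrarily close to $u_P/N$. Split $Q$ similarly into $N'$ pairs, so that every piece of $P$ has a larger $u$-increment than every piece of $Q$. Averaging the $v$-increments gives $v_P/N\ge v_Q/N'$.

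Letting $N/N'\uparrow u_P/u_Q$ gives $v_P/u_P\ge v_Q/u_Q$. By symmetry, all these ratios equal one number $\gamma\ge0$. So $v-\gamma u$ agrees at any two points where $u$ differs. Since $u$ is nonconstant on $T$, the claim follows. ∎

### Proof of Theorem 1

Relabel the scores so that $S_\ell(t)=e^{-\omega_\ell t}$. The $\omega_\ell$ are distinct. The function $\Psi_i$ is convex. It is lower semicontinuous by Fatou's lemma and the bound $C_i(z)\ge\phi_i(0)z$. The interior of its domain is
$$X_i=\Big\{x\in\mathbb R^d:\ \sup_{t\ge0}\sigma_x(t)<\bar x_i\Big\}.$$
On $X_i$, differentiation under the integral gives
$$\frac{\partial\Psi_i}{\partial x^\ell}(x)=\int_0^\infty\phi_i(\sigma_x(t))e^{-\omega_\ell t}\,dt=\frac{W_i^\ell(x)}{\omega_\ell}.\tag{12}$$

We check three further properties.

* *Strict convexity on $X_i$.* This holds because $C_i$ is strictly convex and the functions $e^{-\omega_\ell t}$ are linearly independent.
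* *The gradient diverges at the boundary of $X_i$.* At a boundary point $x$ we have $\sigma_x(t_0)=\bar x_i<\infty$ for some $t_0\geq 0$. Also $\sigma_x(t)\ge\bar x_i-L(t-t_0)$ for $t\ge t_0$ and some $L>0$. Since $C_i(z)\to\infty$ as $z\to\bar x_i$, the integral in (12) is infinite at $x$, with the convention $\phi_i(\bar x_i)=\infty$. By Fatou's lemma, it diverges along any sequence in $X_i$ tending to $x$.
* *Superlinear growth.* For $z\ne0$ we have $C_i(\lambda z)/\lambda\uparrow\infty$ as $\lambda\to\infty$. By monotone convergence, $\Psi_i(\lambda x)/\lambda\to\infty$ for $x\ne0$.

A closed convex function with these properties has a finite, strictly convex, $C^1$ conjugate, and the two gradients are inverse maps [18, Corollary 13.3.1 and Theorem 26.5]. Thus $W_i:X_i\to\mathbb R^d$ is a bijection, $\Theta$ is strictly convex and $C^1$, and
$$\omega_\ell\frac{\partial\Theta}{\partial w_i^\ell}(w)=\big(W_i^{-1}(w_i)\big)^\ell-D_i^\ell(w).$$
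A nonnegative vector lies in $X_i$ exactly when its total is below $\bar x_i$. So the critical points of $\Theta$ are exactly the equilibrium waiting times.

It remains to show that $\Theta$ attains its minimum. Put $\Lambda=\sum_kI^k$, and choose a probability vector $\hat\pi$ on the available alternatives with $\hat\pi_i\Lambda<\bar x_i$ for all $i\in I$. This is possible by opting out or by non-saturation. Let $\hat x$ be the flows when every type uses $\hat\pi$.

Since $\Psi_i$ is bounded near $\hat x_i\in X_i$, there are $\epsilon>0$ and $M$ with
$$H_i(w_i)\ge\sum_\ell\frac{\hat x_i^\ell w_i^\ell}{\omega_\ell}+\epsilon\|w_i\|-M.$$
Since $\Phi^k(u)\ge\sum_i\hat\pi_iu_i$, the second sum in (5) is at least a constant minus $\sum_{i,\ell}\hat x_i^\ell w_i^\ell/\omega_\ell$. Hence $\Theta$ is coercive. ∎

### Proof of Theorem 2

**Existence.** Replace $\phi_i$ by $\min\{\phi_i,M\}$, with value $M$ from $\bar x_i$ onward. By Brouwer's theorem, the truncated system has a solution of (1). Take $\hat\pi$ and $\Lambda$ as in the previous proof.

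At this solution, some alternative has all its class waits at most $B_0=\max_j\phi_j(\hat\pi_j\Lambda)$. This is the opt-out alternative if available, and otherwise a facility $j$ with total flow at most $\hat\pi_j\Lambda$.

Let $Y^k=\max_{i,j}(\bar u_i^k+\varepsilon_i^k-\bar u_j^k-\varepsilon_j^k)$, which is nonnegative and integrable. A patient of type $k$ chooses $i$ only if $c_i^{\ell(k)}\le B_0+Y^k/\alpha^k$. Therefore
$$\sum_\ell x_i^\ell c_i^\ell\le B_1:=\sum_kI^k\big(B_0+\mathbb EY^k/\alpha^k\big),$$
and $B_1$ does not depend on $M$.

Choose $z_i<\bar x_i$ with $C_i(z_i)>B_1$, and take $M\ge\max_i\phi_i(z_i)$. By (3) for the truncated system, the total flow at $i$ is below $z_i$. The truncation is thus inactive, and the solution is an equilibrium.

**Sufficiency.** Theorem 1 covers proportional hazards. Let $d=2$, assume (4), and put $\gamma=1+r$, so that $q_\ell=\omega_\ell S_\ell^\gamma$. We use twice that $a+b$ and $[a]^\gamma+[b]^\gamma$ have the same sign for all real $a,b$.

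Take two equilibria $x,\tilde x$, with the notation of Lemma 1. The function $\delta_i=\phi_i\circ\sigma_{\tilde x_i}-\phi_i\circ\sigma_{x_i}$ has the sign of $\xi_i^1S_1+\xi_i^2S_2$. Hence
$$\sum_{\ell=1}^2[\xi_i^\ell]^\gamma\,\frac{\Delta_i^\ell}{\omega_\ell}=\int_0^\infty\delta_i(t)\Big([\xi_i^1S_1(t)]^\gamma+[\xi_i^2S_2(t)]^\gamma\Big)dt\ge0.$$
The left side has two terms, so also $\sum_\ell\xi_i^\ell[\Delta_i^\ell/\omega_\ell]^{1/\gamma}\ge0$. Lemma 1 gives $x=\tilde x$.

**Necessity.** Assume uniqueness for all systems with four facilities, opting out and an MNL population.

*Step 1: available Jacobians.* Take $\bar x_i=\infty$ and $\phi_i\in C^1(\mathbb R)$. Then $c$ is $C^1$ on $\mathbb R^{4d}$, and every population is proper because $D$ is bounded. At $x_i=(1,\dots,1)$, facility $i$ has Jacobian
$$J_i=\int_0^\infty\phi_i'(\sigma_{x_i}(t))\,q(t)S(t)^\top dt.$$
Since $\sigma_{x_i}$ is continuous and strictly decreasing, we can choose $\phi_i'\circ\sigma_{x_i}$ to be any nonnegative continuous function with compact support in $(0,\infty)$, plus an arbitrarily small positive constant.

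Let $T$ be the set of common Lebesgue points of the densities at which they are all positive. It has full measure. Using narrow tent functions, $J_i$ can approximate any nonnegative combination of matrices $q(t)S(t)^\top$ with $t\in T$. By Lemma 2 and continuity,
$$\det(E^\top JE)\ge0\tag{13}$$
for every exchange matrix $E$, whenever the four diagonal blocks of $J$ are such combinations.

*Step 2: pairs of classes.* Fix classes $\ell\ne h$ and take $J_i=q(t_i)S(t_i)^\top$. By (13), inequality (11) holds for $u=\log(S_\ell/S_h)$ and $v=\log(q_\ell/q_h)$. The function $u$ is nonconstant, because $u(0)=0$ and $S_\ell\ne S_h$. Lemma 3 gives $\gamma\ge0$ and $\kappa>0$ with
$$q_\ell/q_h=\kappa\,(S_\ell/S_h)^\gamma\quad\text{almost everywhere}.\tag{14}$$
Integrating $q_\ell S_\ell^{-\gamma}=\kappa q_hS_h^{-\gamma}$ yields
$$\int_{S_\ell(t)}^1z^{-\gamma}dz=\kappa\int_{S_h(t)}^1z^{-\gamma}dz.$$
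If $\gamma<1$, letting $t\to\infty$ gives $\kappa=1$ and so $S_\ell=S_h$, which is excluded. Thus $r=\gamma-1\ge0$. Relabelling the score by $\int_{S_h(t)}^1z^{-\gamma}dz$ gives (4) for these two classes, with $\omega_h=1$ and $\omega_\ell=\kappa$. This completes the case $d=2$.

*Step 3: three classes.* Consider any three classes, labelled $1,2,3$, and relabel scores so that $S_3(t)=e^{-t}$. By Step 2, the densities are now smooth and positive. Put $y_\ell=S_\ell/S_3$ and $z_\ell=q_\ell/q_3$. By (14),
$$z_1=\kappa_1y_1^{\gamma_1},\qquad z_2=\kappa_2y_2^{\gamma_2},\qquad z_1/z_2=\kappa(y_1/y_2)^\gamma,\tag{15}$$
with all exponents at least $1$. It suffices to prove $\gamma_1=\gamma_2=1$, since every pair of classes then has proportional hazards.

Suppose first that $y_1=y_2^\lambda$ for a constant $\lambda$. The distributions are distinct, so $\lambda\notin\{0,1\}$. Since $(\log y_\ell)'=1-z_\ell/y_\ell$, we obtain
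$$\kappa_1y_2^{\lambda(\gamma_1-1)}-\lambda\kappa_2\,y_2^{\gamma_2-1}=1-\lambda\ne0.$$
As $y_2$ ranges over a nondegenerate interval, both exponents must vanish. So $\gamma_1=\gamma_2=1$.

Suppose now that no such $\lambda$ exists. We derive a contradiction. From (15) and $y_\ell(0)=1$,
$$(\gamma_1-\gamma)\log y_1=(\gamma_2-\gamma)\log y_2,$$
so $\gamma_1=\gamma_2=\gamma$. If $\gamma=1$, both $\log y_\ell$ are nonzero multiples of $t$, which we have excluded. Hence $r=\gamma-1>0$, and Step 2 gives
$$y_\ell^{-r}=\kappa_\ell+(1-\kappa_\ell)e^{-rt},\qquad\kappa_\ell\ne1\quad(\ell=1,2).$$
In particular, $y_\ell'$ never vanishes and $z_\ell'$ has the same sign.

At facilities $i=3,4$ keep $J_i=q(t_i)S(t_i)^\top$. At facilities $i=1,2$ take
$$J_i=\frac2{\epsilon^2}\Big(z(t_i)y(t_i)^\top+z(t_i+\epsilon)y(t_i+\epsilon)^\top\Big).$$
Append the columns $e_1^3$ and $e_2^3$ to the matrix $E$ of (10). Eliminating these two rows and columns of $E^\top JE$ divides its determinant by a positive number. It also replaces $J_1,J_2$ by their Schur complements with respect to class $3$. Since $y_3=z_3=1$, these complements are
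$$\epsilon^{-2}\big(z(t_i+\epsilon)-z(t_i)\big)\big(y(t_i+\epsilon)-y(t_i)\big)^\top\ \longrightarrow\ z'(t_i)y'(t_i)^\top.$$

By (13), the product (10) is therefore nonnegative with $a_i=y'(t_i)$ and $b_i=z'(t_i)$ for $i=1,2$. Taking absolute values of these derivatives multiplies both factors by the same sign. Put
$$u=\log(y_1/y_2),\qquad\hat u=\log|y_1'/y_2'|,\qquad\hat v=\log|z_1'/z_2'|.$$
Then
$$\big(\hat u(t_1)-\hat u(t_2)+\delta\big)\big(\hat v(t_1)-\hat v(t_2)+\gamma\delta\big)\ge0,$$
where $\delta=u(t_3)-u(t_4)$ can take any value in a fixed neighbourhood of $0$.

For $t_2$ close to $t_1$, the first factor changes sign within this neighbourhood, so the second vanishes at the same $\delta$. Hence $\hat v-\gamma\hat u$ is locally constant, and so constant. On the other hand, (15) gives $\hat v=\hat u+(\gamma-1)u+\text{const}$.

As $\gamma>1$, it follows that $\hat u-u$ is constant. This says that $(\log y_1)'/(\log y_2)'$ is a constant $\lambda$. So $y_1=y_2^\lambda$, a contradiction. ∎

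### Proof of Theorem 3

**Existence.** Extend each $f_i^\ell$ to a $C^1$ function on $\mathbb R$, and let $X=\{x\in\mathbb R^{nd}:\rho_i<1\text{ for all }i\}$. Solutions of $x=\lambda D(c(x))$ with $\lambda\in[0,1]$ are nonnegative and bounded.

At each solution, some alternative has uniformly bounded costs. This is either opting out, or a facility with utilization at most $\sum_kI^ks^{\ell(k)}/\sum_j\mu_j<1$. If $\rho_i\to1$ along a sequence of solutions, all costs at $i$ diverge. The demand for $i$ then tends to zero, a contradiction. So every population is proper, and Lemma 2(a) applies.

**Part 1.** Take two equilibria with waits $w_i$ and $\tilde w_i$.

If $\gamma=0$, then $\Delta_i^\ell=\kappa_\ell\int_{w_i}^{\tilde w_i}g_i$. Suppose that this integral has a positive maximum over facilities, attained at $i$. By (9), no patient switches to $i$. Hence $\tilde x_i\le x_i$ and $\tilde w_i\le w_i$, a contradiction. By symmetry $w=\tilde w$, and so $x=\tilde x$.

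Now let $\gamma>0$. We verify (8) with $\psi_\ell(\Delta)=s^\ell[\Delta/\kappa_\ell]^{1/\gamma}$. Fix a facility and drop its index. The inequality is symmetric in the two equilibria and trivial if $w=\tilde w$, so assume $w<\tilde w$. Define
$$R(\tau)=\Big(\int_w^{\tilde w}g(z)(z+\tau)^\gamma dz\Big)^{1/\gamma},$$
so that $\psi_\ell(\Delta^\ell)=s^\ell R(\tau^\ell)$.

For $w\le z\le\tilde w$ and $\tau\geq 0$, we have $w(z+\tau)\le z(w+\tau)$ and $\tilde w(z+\tau)\ge z(\tilde w+\tau)$. Therefore
$$wR(\tau)\le(w+\tau)R(0),\qquad\tilde wR(\tau)\ge(\tilde w+\tau)R(0).$$
Put $\tau=\tau^\ell$, multiply by $\rho^\ell$ and $\tilde\rho^\ell$ respectively, and sum over $\ell$. By (6),
$$\sum_\ell\rho^\ell R(\tau^\ell)\le R(0)\le\sum_\ell\tilde\rho^\ell R(\tau^\ell).$$
If $w=0$, the first inequality holds because all $\rho^\ell$ vanish. Since $\tilde\rho^\ell-\rho^\ell=s^\ell\xi^\ell/\mu$, this proves (8). Lemma 1 gives uniqueness.

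**Part 2.** For $d=1$ a representation (7) always exists, so let $d\ge2$. Assume uniqueness for every MNL population. Every wait $w>0$ occurs at some positive flow vector. By (6), the Jacobian there is $ba^\top$ with
$$a^\ell=\frac{s^\ell(w+\tau^\ell)}{\mu(1-\rho)},\qquad b^\ell=(f^\ell)'(w).$$
Put $L_\ell(w)=\log(w+\tau^\ell)$. For each pair $\ell\ne h$, Lemma 2 gives (11). Lemma 3 then gives $\gamma_{\ell h}\ge0$ with
$$\log(f^\ell)'-\log(f^h)'=\gamma_{\ell h}(L_\ell-L_h)+\text{const}.$$
The functions $1,L_1,\dots,L_d$ are linearly independent. Adding these identities around any triple of classes therefore shows that all $\gamma_{\ell h}$ equal one number $\gamma$. Thus (7) holds with $g(w)=(f^1)'(w)/(w+\tau^1)^\gamma$. ∎
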